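# A Nearly Smallest Confidence Set for the Best-Performing Algorithm, on Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms compete on a benchmark, and we want a short list that contains the most probable winner with confidence $1-\delta$. Known optimality results for this multinomial subset selection problem concern average or worst-case behavior. We ask whether one rule can give the shortest list on *every* sample. We consider monotone rules, under which an excluded algorithm stays excluded when its strongest rivals gain wins. We show that the intersection of all valid monotone confidence sets is itself a confidence set. Its worst-case error probability, over all sample sizes, countable alphabets and distributions, is $\delta\exp\big(\Theta(\log^{1/4}(1/\delta))\big)$ as $\delta\to0$. Consequently, one explicit rule with error $\delta$ is contained, sample by sample, in every monotone rule with error $\delta^{1+o(1)}$, and the order of this loss cannot be improved.

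## 1 Introduction

A comparative study runs a pool of algorithms on $n$ datasets and records the winner on each. Painsky (2025) proposes to summarize such a study by a confidence set for the algorithm most likely to win a new dataset. His set keeps every algorithm within some margin of the leader, and he compares this margin with a worst-case lower bound.

There are many other sensible rules. One may compare an algorithm with the leader, with the average of the top three, or with the sum of its rivals' squared counts. Each rule can be calibrated to be valid, and they can give different lists on the same benchmark. Is there a rule whose list is always the shortest? And how much confidence is lost by an analyst who tries every sensible rule and reports the most favorable one?

We take "sensible" to mean *monotone*. Suppose an algorithm is excluded, and the results change so that, for every $j$, its $j$ strongest rivals together win at least as many datasets as before. Then it should remain excluded. In particular, exclusions should survive when two duplicate rivals are merged. This matters in practice: Painsky (2025) cuts a pool of 179 classifiers to 36, partly because many are near duplicates.

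We determine the cost of trying all monotone rules. The error probability grows by a factor of at most $\exp(C\log^{1/4}(1/\delta))$, however many datasets and algorithms there are. We also prove a matching lower bound. Thus a smallest monotone confidence set does not exist exactly, but it does after a small change of level.

## 2 Related Work

Gupta and Nagel (1967) keep the symbols whose counts are within a fixed distance of the largest, and they find the form of the least favorable distribution. Berger (1980) studies minimax expected size. Painsky (2025) gives data-dependent margins for large alphabets, and Painsky (2026) treats dependent binomials, with a worst-case lower bound for threshold rules. Bazylik et al. (2024) combine exact pairwise tests with Bonferroni or Holm corrections. Hung and Fithian (2019) test whether the observed leader is the best.

For general mean vectors, Zhang, Lee and Lei (2024) and Kim and Ramdas (2025) construct asymptotically valid sets, and the latter prove local minimax optimality. For Gaussian data, Shi and Barber (2026) give an interval for the winner's mean that lies inside the simultaneous interval on every sample. That comparison is with one competitor. Ours is with a whole class at once.

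Monotonicity is a classical requirement. It appears in the "just" rules of Nagel (1970), in Berger and Proschan (1983), and in the optimality theory of Lehmann, Romano and Shaffer (2005). Berger (1979) applies majorization to multinomial selection.

The closest idea to ours is due to Buehler (1957). If the samples are *totally* ordered, there is a best confidence bound among those that respect the order; see Bissias and Learned-Miller (2026) for a recent use. Our rule is Buehler's construction applied to a *partial* order. His validity argument then fails, because incomparable samples each spend the whole error budget. To our knowledge, the resulting error has not been studied for subset selection.

## 3 Definitions and Problem Statement

Let $\mathcal X$ be a finite or countable set of at least two algorithms. Let $N=(N_v)_{v\in\mathcal X}$ be the win counts in $n$ independent draws from a distribution $p$. Write
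$$\mathcal H_u=\{p:\ p_u\ge p_v\text{ for all }v\}.$$
A *rule* $\mathcal I$ maps each count vector $x$ of total $n$ to a subset of $\mathcal X$. It is *$\delta$-valid* if
$$\mathbb P_p(u\notin\mathcal I(N))\le\delta\qquad\text{for all }u\text{ and all }p\in\mathcal H_u .$$

The symbols other than $u$ are its *rivals*. Let $T^u_j(x)$ be the sum of the $j$ largest rival counts, padded with zeros if necessary. Define
$$x\preceq_u x'\quad\Longleftrightarrow\quad T^u_j(x)\le T^u_j(x')\ \text{ for all }j\ge1 .$$
This is weak majorization of the rival counts (Marshall, Olkin and Arnold, 2011), and it implies $x'_u\le x_u$. A sample moves up in this order when a win passes from $u$ to a rival, or from a rival to another rival with at least as many wins. The same changes, applied to $p$, can never make $u$ the best algorithm.

A rule is *monotone* if $u\notin\mathcal I(x)$ and $x\preceq_u x'$ imply $u\notin\mathcal I(x')$.

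For example, any rule that excludes $u$ when $T_1^u(x)$ exceeds a nondecreasing function of $x_u$ is monotone. This covers the Gupta–Nagel rule, Bonferroni-corrected sign tests and Painsky's asymptotic rule. One may replace $T_1^u$ by a nonnegative combination of the $T_j^u$, or by $\sum_{v\ne u}f(x_v)$ with $f$ convex, nondecreasing and zero at zero. We make no claim about non-monotone rules or sample-splitting procedures.

Our object is the intersection of all $\delta$-valid monotone rules, and our goal is to find its error probability.

## 4 Main Results

### 4.1 The Intersection of All Monotone Rules

Define
$$\pi_u(x)=\sup_{q\in\mathcal H_u}\mathbb P_q(N\succeq_u x),\qquad \mathcal I^*_\delta(x)=\{u:\ \pi_u(x)>\delta\}.$$

**Proposition 1.** *The rule $\mathcal I^*_\delta$ is monotone, and $\mathcal I^*_\delta(x)$ is the intersection of $\mathcal I(x)$ over all $\delta$-valid monotone rules $\mathcal I$.*

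*Proof.* The function $\pi_u$ is nonincreasing along $\preceq_u$, which gives monotonicity. A valid monotone rule that excludes $u$ at $x$ excludes it whenever $N\succeq_u x$, so $\pi_u(x)\le\delta$. Conversely, suppose $\pi_u(x)\le\delta$. The rule that excludes $u$ when $N\succeq_u x$, and excludes nothing else, is monotone and $\delta$-valid. ∎

Our main result is that this intersection is almost valid.

**Theorem 2.** *There is an absolute constant $C$ such that, for every alphabet, every $n$, every $\delta\in(0,1/2]$, every $u$ and every $p\in\mathcal H_u$,*
$$\mathbb P_p\big(u\notin\mathcal I^*_\delta(N)\big)\le\delta\exp\big(C\log^{1/4}(1/\delta)\big).$$

The proof is in Sections 9.1–9.3. The same bound applies to any data-dependent choice among $\delta$-valid monotone rules, since the chosen list contains $\mathcal I_\delta^*(N)$.

The exponent comes from the following balance. Let $z=\sqrt{\log(1/\delta)}$. Raising the expected counts of $u$ and most of its rivals by $\Delta$ standard deviations costs a factor $e^{O(z\Delta)}$, because only the count of $u$ must be held down. After this change, one sample can dominate a whole class of similar samples. About $\exp((z/\Delta)^{1/3})$ classes matter. The two exponents agree at $\Delta=z^{-1/2}$, where both are of order $\sqrt z$.

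### 4.2 A Nearly Smallest Rule

**Corollary 2.1.** *There is an absolute constant $C'$ with the following property. Let $\delta\le1/2$ and $\alpha=\delta\exp(-C'\log^{1/4}(1/\delta))$. For every alphabet and every $n$, the monotone rule $\mathcal I^*_\alpha$ is $\delta$-valid, and*
$$\mathcal I^*_\alpha(x)\subseteq\mathcal I(x)$$
*for every sample $x$ and every $\alpha$-valid monotone rule $\mathcal I$.*

In particular, $\mathbb E_p|\mathcal I^*_\alpha|\le\mathbb E_p|\mathcal I|$ for every $p$, at the same sample size, even if $\mathcal I$ was designed for that $p$. On the scale of normal quantiles, the change from $\delta$ to $\alpha$ moves $z_\delta$ by $O(z_\delta^{-1/2})$, which vanishes as $\delta\to0$.

We have not optimized the constants, and the rule can be used without them. By Lemma 5 below, both $\pi_u(x)$ and the exact error of $\mathcal I^*_\alpha$ are suprema over a one-parameter family of distributions. Hence $\alpha$ can be calibrated numerically.

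## 5 A Lower Bound

The factor in Theorem 2 is needed. The proof of the next result is in Section 9.5.

**Theorem 3.** *Let $\delta$ be sufficiently small, and let $|\mathcal X|=1+\lfloor\frac15\log^{1/4}(1/\delta)\rfloor$. If $p$ is uniform and $n$ is sufficiently large, then for every $u$,*
$$\mathbb P_p\big(u\notin\mathcal I^*_\delta(N)\big)\ge\delta\exp\big(\tfrac16\log^{1/4}(1/\delta)\big).$$

By Proposition 1, any rule that is contained in all $\delta$-valid monotone rules has at least this error, whether or not it is monotone itself. So Corollary 2.1 is optimal up to the value of $C'$.

## 6 The Multiple Maxima Case

Our results allow ties in both $p$ and the sample. When $p$ has several maximizers, each is covered with the stated probability. We do not claim simultaneous coverage.

Assuming a unique maximizer would not enlarge the class of valid rules. Every $p\in\mathcal H_u$ is a limit in total variation of distributions whose only maximizer is $u$, and error probabilities are continuous for fixed $n$. For the same reason, the lower bound is approached by distributions with a unique maximizer.

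## 7 Examples

Our first example shows that the gain over comparison with the leader can be unbounded. It is proved in Section 9.6.

**Proposition 4.** *(i) Let $\alpha\le1/2$. If a sample $x$ has $k$ distinct winners and $n/k\ge8\log(1/\alpha)$, then $\mathcal I^*_\alpha(x)$ contains only algorithms that won at least once.*

*(ii) Fix an integer $r\ge1$ and $\delta<1/e$. Let $k$ be sufficiently large, $n=kr$ and $|\mathcal X|\ge n$. Suppose $k$ algorithms win $r$ times each. Then every $\delta$-valid monotone rule whose decision on $u$ depends only on $(x_u,T^u_1(x))$ keeps all the algorithms that never won.*

On an infinite alphabet with $r\ge8\log(1/\alpha)$, the first list is therefore finite and the second is infinite.

Our second example shows that some restriction on the competing rules is necessary. Suppose two algorithms each have at least $C/\delta^2$ wins in $x$, where $C$ is a large constant. Every $u$ has one of them, say $v$, as a rival. Under any $q\in\mathcal H_u$ we have $q_v\le1/2$, so $\mathbb P_q(N_v=x_v)=O(x_v^{-1/2})$, which is at most $\delta$. The rule that excludes $u$ only at $x$ is then $\delta$-valid. Hence the intersection of *all* $\delta$-valid rules is empty at $x$.

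## 8 Conclusion

Among monotone rules, the choice of a confidence set for the best algorithm is essentially settled. One rule is at least as short as all the others on every sample, after a change of level by a factor $\exp(\Theta(\log^{1/4}(1/\delta)))$. Our bounds identify the order of this exponent. Its constant, and the numerical size of the factor at conventional levels, remain open.

## 9 Proofs

### 9.1 Preliminaries

Label $u$ as $0$ and its rivals as $1,2,\dots$, and drop the index $u$. Let $x_{[1]}\ge x_{[2]}\ge\cdots$ be the sorted rival counts. Put
$$\ell=\log(1/\delta),\qquad g=\ell^{1/4},\qquad E=\{x:\pi(x)\le\delta\}.$$
The set $E$ is closed upward under $\preceq$. The letters $c,C$ denote positive absolute constants that may change between lines. We may assume that $g$ exceeds any given absolute constant, since otherwise Theorem 2 holds by enlarging $C$.

We use the following published facts.

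* **(F1)** Let $Z$ be binomial, or the number of symbols in a fixed set whose multinomial counts reach a fixed level. Put $\nu=\mathbb EZ$. Then $\operatorname{Var}Z\le\nu$, and for $b\ge0$,
$$\mathbb P(Z\le\nu-b)\le e^{-b^2/(2\nu)},\qquad \mathbb P(Z\ge\nu+b)\le e^{-b^2/(2(\nu+b))}.$$
In the multinomial case these follow from negative association (Dubhashi and Ranjan, 1998).
* **(F2)** The expectation of a Schur-convex function of a multinomial vector is Schur-convex in the cell probabilities (Rinott, 1973).
* **(F3)** A binomial variable of mean $\lambda$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980).
* **(F4)** For $\epsilon\le1$, the concave 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(C\epsilon^{-1/2})$ sup-norm balls of radius $\epsilon$ (Bronshtein, 1976).

Let $p^t$ give mass $t$ to symbol $0$ and masses $(t,\dots,t,r)$, with $0<r\le t$, to $K=\lceil(1-t)/t\rceil$ rivals. These are the configurations of Gupta and Nagel (1967). With $\lambda=nt$ we have
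$$K\lambda<n\le(K+1)\lambda. \tag{1}$$

**Lemma 5.** *If $U$ is closed upward, $p\in\mathcal H$ and $p_0=t$, then $\mathbb P_p(U)\le\mathbb P_{p^t}(U)$.*

*Proof.* If $p$ has infinite support, first merge a tail of rivals with total mass at most $t$. This moves every sample upward. Given $N_0$, the indicator of $U$ is Schur-convex in the rival counts. The vector $(t,\dots,t,r)$ majorizes every nonnegative vector with the same sum and entries at most $t$. Now apply (F2). ∎

The next lemma supplies the number of classes.

**Lemma 6.** *Let $m\le g^{10}$. The nonincreasing sequences $(s_j)_{j\le m}$ with $0\le s_j\le C(g^{3/2}+g^3/j)$ can be split into $e^{O(g)}$ classes so that, within a class, the partial sums $f(j)=s_1+\dots+s_j$ differ by at most $j/4$ for all $j\le m$.*

*Proof.* Extend each sequence by zeros and interpolate $f$ linearly. Then $f$ is concave and $0\le f\le g^{14}$. For each power of two $B\le m$, we record enough to determine $f$ on $[B,2B]$ to within $B/4$.

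Suppose $B<g$. Record the integers $\lfloor4f(j)/B\rfloor$ for $B\le j\le2B$. The first has $g^{O(1)}$ possible values. Each increment equals $\lfloor4s_j/B\rfloor$ or exceeds it by one. The $B$ integers $\lfloor4s_j/B\rfloor$ are nonincreasing and lie in $[0,V]$ for an integer $V\le Cg^3/B^2$. So the number of records is at most
$$g^{O(1)}\,2^B\binom{B+V}{B}\le g^{O(1)}(Cg^3/B^3)^B .$$

Suppose $B\ge g$. The slopes on the block are at most $W=C(g^{3/2}+g^3/B)$. Record $\lfloor8f(B)/B\rfloor$, and a ball of radius $1/(16W)$ from (F4) that contains
$$\tau\mapsto\frac{f(B+\tau B)-f(B)}{BW}.$$
There are at most $g^{O(1)}e^{C\sqrt W}$ records.

There are $O(\log g)$ blocks. The logarithm of the total number of records is therefore at most
$$C\log^2g+\sum_{B<g}B\log\frac{Cg^3}{B^3}+C\sum_{g\le B\le m}\Big(g^{3/4}+\frac{g^{3/2}}{\sqrt B}\Big)=O(g),$$
where the sums run over powers of two. ∎

### 9.2 Small Expected Counts

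**Lemma 7.** *There is an absolute constant $c_0>0$ such that $\mathbb P_{p^t}(E)\le\delta$ whenever $\lambda\le c_0\ell$.*

*Proof.* We show that most samples are dominated too often under a uniform distribution on fewer symbols.

A sample in which one rival wins everything dominates every $x$. The uniform distribution on $\{0,1\}$ thus gives $\pi(x)\ge2^{-n}$. So we may assume $n>\ell$, as otherwise $E$ is empty.

Let $d=\lceil4n/\ell\rceil$ and $\mu=n/d\in[\ell/5,\ell/4]$. If $c_0\le1/6$, then $d\le K$ by (1). The uniform distribution on $\{0,\dots,d\}$ belongs to $\mathcal H$ and gives $N_0=0$ with probability at least $e^{-\mu}$. Given this event, the count vector $Y$ is uniform multinomial on $d$ rivals. Hence
$$\pi(x)\ge\delta^{1/4}\,\mathbb P(Y\succeq x). \tag{2}$$

Let $M_i(x)$ be the number of rivals with at least $i$ wins. Put $\nu_i=\mathbb EM_i(Y)$ and $i_0=\lfloor\mu/2\rfloor$. At every point of $\{i,\dots,n\}$, the ratio of the $\mathrm{Bin}(n,t)$ and $\mathrm{Bin}(n,1/d)$ mass functions is at most $(\lambda/\mu)^ie^{2\mu}$. Also $K/d\le\mu/\lambda$. For $i>i_0$ we have $i\ge\ell/10$, so for small enough $c_0$,
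$$\mathbb E_{p^t}M_i(N)\le(5c_0)^{i-1}e^{\ell/2}\nu_i\le2^{-i}\delta^2\nu_i .$$
By Markov's inequality, with probability at least $1-\delta$ the sample $x=N$ satisfies
$$M_i(x)\le\delta\nu_i\qquad\text{for all }i>i_0. \tag{3}$$
It remains to show that no such $x$ lies in $E$.

If $i>i_0$ and $M_i(x)\ge1$, then $\nu_i\ge1/\delta$. Chebyshev's inequality then gives $\mathbb P(M_i(Y)<M_i(x))\le4/\nu_i$. Since $\nu_{i+1}\le\nu_i/2$ for $i\ge2\mu$, these bounds sum to at most $4\delta(2\mu+2)\le1/2$. So, with probability at least $1/2$, we have $M_i(Y)\ge M_i(x)$ for all $i>i_0$.

On this event, $T_j(Y)\ge T_j(x)$ for $j\le j_1:=M_{i_0+1}(x)$. For $j\ge d$ we have $T_j(Y)=n$. For $j_1\le j\le d$,
$$T_j(x)\le T_{j_1}(x)+(j-j_1)i_0 .$$
The right side is linear in $j$ and is at most $T_j(Y)$ at $j=j_1$. At $j=d$ it equals $\sum_{i>i_0}M_i(x)+di_0$. This is at most $\delta n+n/2\le T_d(Y)$, by (3) and $\sum_{i\ge1}\nu_i=n$. Since $T_j(Y)$ is concave in $j$, we obtain $Y\succeq x$.

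Thus (2) gives $\pi(x)\ge\delta^{1/4}/2>\delta$. ∎

### 9.3 Proof of Theorem 2

Let $\beta=\sup_{q\in\mathcal H}\mathbb P_q(E)$. By Lemma 5, there is a $t$ such that $p=p^t$ satisfies $\mathbb P_p(E)\ge\beta/2$. Write $\mathbb P$ and $\mathbb E$ for this distribution.

If $t\ge1/2$, there is at most one rival, and the possible samples are totally ordered. The lowest one in $E$, if any, shows that $\mathbb P(E)\le\delta$. If $\lambda\le c_0\ell$, Lemma 7 gives the same bound. In both cases $\beta\le2\delta$. We therefore assume
$$t<1/2,\qquad K\ge2,\qquad \sigma:=\sqrt\lambda\ge cg^2 .$$

**Step 1: Regular samples.** Set
$$h=\sigma/g,\qquad \gamma=h/\lambda,\qquad t'=(1+\gamma)t,\qquad k=\lfloor(1-t)/t'\rfloor .$$
Then $h\ge cg$, $\gamma\le Cg^{-3}$ and $0\le k\le K-1$.

Call rivals $1,\dots,k$ *receivers*. Each has probability $t$. Call the other $D=K-k$ rivals *donors*, and let $\Lambda=n(1-t-kt)$ be their expected total count. The definitions give
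$$D\le2+\gamma K,\qquad \Lambda\ge\max(k,1)\,h. \tag{4}$$
In particular, $D/K\le Cg^{-3}$ when $K\ge g^3$. A superscript $R$ indicates sorted counts, or their partial sums, among receivers only.

Put
$$a=\lceil\sigma\sqrt g\rceil,\qquad j_0=\lceil g^{7/2}\rceil,\qquad J=\lceil g^9\rceil .$$
Let $m=k$ if $K\le8J$, and $m=J$ otherwise. Define
$$\phi(z)=z\log(z/\lambda)-z+\lambda,$$
and let $y=\lambda e^\theta$, with $\theta>0$, solve $\phi(y)=\log K$. Finally, let $Y\sim\mathrm{Bin}(n,t)$ and $F(i)=\mathbb P(Y\ge i)$, and let $\xi_j$ be the largest integer with $KF(\xi_j)\ge j$.

A count vector $w$ on $\{0,\dots,K\}$ is *regular* if the following hold, where $C_1$ is a sufficiently large absolute constant.

* **(R1)** $w_0\ge\lambda-2g^2\sigma$, and the donors have at least $0.9\Lambda$ wins in total.
* **(R2)** $L(w):=\sum_{v\ge1}(w_v-y)_+\le C_1g^2\sigma$.
* **(R3)** At least $m$ receivers have counts of at least $y-3a$.
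* **(R4)** If $K>8J$, then
$$w_{[j]}\le\xi_j+h/4,\qquad w^R_{[j]}\ge\xi_j-h/4\qquad(J<j\le K/4),$$
$$T_j(w)\le\mathbb ET_j+jh/4,\qquad T^R_j(w)\ge\mathbb ET_j-jh/4\qquad(K/4<j\le k).$$
* **(R5)** The rivals can be ranked by decreasing count so that the following holds for all $j\le k$. The number $D_j$ of donors in the first $j$ ranks is zero if $j\le j_0$, and at most $j/g^2$ otherwise.

**Step 2: Conditions (R1)–(R4) remove little of $E$.** We show that
$$\mathbb P\big(E\cap\{\text{one of (R1)–(R4) fails}\}\big)\le C\delta^2+Ce^{-cg}\beta. \tag{5}$$
The main tool is that $\mathbb E[\mathbf 1_E\,d\mathbb P_q/d\mathbb P]\le\beta$ for every $q\in\mathcal H$.

*Condition (R1).* Let $S$ be a nonempty set of rivals, with total count $N_S$ and mean $\lambda_S$. Multiply their probabilities by $e^{-\eta}$, where $\eta>0$, and renormalize. The result lies in $\mathcal H$. Its likelihood ratio is at least
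$$\exp\big(-\eta N_S+\lambda_S(1-e^{-\eta})\big)\ge\exp\big(\eta(\lambda_S-N_S)-\lambda_S\eta^2/2\big).$$
Taking $\eta=b/\lambda_S$ yields
$$\mathbb P(E\cap\{N_S\le\lambda_S-b\})\le\beta e^{-b^2/(2\lambda_S)}. \tag{6}$$
For the donors and $b=\Lambda/10$, this is at most $\beta e^{-cg}$ by (4). By (F1), the condition on $N_0$ fails with probability at most $\delta^2$.

*Condition (R2).* For $S\subseteq\{1,\dots,K\}$, multiply the probabilities on $S\cup\{0\}$ by $e^\theta$ and renormalize. This gives $q^S\in\mathcal H$, with
$$\frac{d\mathbb P_{q^S}}{d\mathbb P}\ge\prod_{v\in S\cup\{0\}}e^{\theta N_v-(y-\lambda)} .$$
Since $\theta y=y-\lambda+\log K$,
$$\sum_SK^{-|S|}\frac{d\mathbb P_{q^S}}{d\mathbb P}\ge e^{\theta N_0-(y-\lambda)}\prod_{v=1}^K\big(1+e^{\theta(N_v-y)}\big)\ge e^{\theta(N_0+L)-(y-\lambda)} .$$
The weights $K^{-|S|}$ sum to at most $e$. So, outside a part of $E$ of probability at most $e^{1-g}\beta$,
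$$L\le(y-\lambda+g)/\theta-N_0. \tag{7}$$
Expanding the same product gives $\mathbb Ee^{\theta L}\le\sum_SK^{-|S|}\le e$. Thus $L\le2\ell/\theta$, except with probability $e\delta^2$.

If $\theta\ge g^2/\sigma$, the last bound gives (R2). Otherwise $\theta\le C$, and so
$$(y-\lambda)/\theta\le\lambda+C\lambda\theta\le\lambda+Cg^2\sigma .$$
In this case $\log2\le\phi(y)\le C\lambda\theta^2$, so $1/\theta\le C\sigma$. Now (7) and (R1) give (R2).

*A binomial estimate.* For $i\ge\lambda$ we have $\mathbb P(Y=i+1)\le\frac{\lambda}{i+1}\mathbb P(Y=i)$. Put $\psi(b)=b^2/(2(\lambda+b))$. Multiplying these inequalities gives, for integers $i\ge\lambda$ and $b\ge0$,
$$\mathbb P(Y=i+b)\le e^{-\psi(b)}\mathbb P(Y=i),\qquad F(i+b)\le e^{-\psi(b)}F(i). \tag{8}$$
We also have $\phi(\lambda+b)\ge\psi(b)$ for real $b\ge0$, and $\psi(a)\ge g/4$.

*Condition (R3) when $K\le8J$.* Here $\phi(\lambda+a)\ge g/4\ge\log K$, so $y\le\lambda+a$. Apply (6) to each receiver with $b=a$. The total cost is at most $Ke^{-g/2}\beta\le e^{-g/4}\beta$.

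*Condition (R3) when $K>8J$.* Let $i=\lfloor y\rfloor-1$. We claim that
$$F(i-2a)\ge\min\big(1/2,\ ce^{g/4}/K\big). \tag{9}$$
If $i-2a<\lambda$, this follows from (F3). Suppose $i-2a\ge\lambda$. From $\psi(y-\lambda)\le\log K$ and (1),
$$(y-\lambda)^2\le4\lambda\log K+4\log^2K\le n-\lambda .$$
In particular $i<n$. Stirling's formula and $\log z\le z-1$ give
$$\mathbb P(Y=i)\ge\frac c{\sqrt i}\exp\Big(-\phi(i)-\frac{(i-\lambda)^2}{n-\lambda}\Big)\ge\frac c{\sigma K}.$$
The last step uses $\phi(i)\le\log K-\log(i/\lambda)$, which holds by convexity since $y-i\ge1$. By (8), each integer in $[i-2a,i-a]$ has probability at least $e^{g/4}\mathbb P(Y=i)$. There are more than $\sigma$ of them, which proves (9).

Since $k\ge K/2$, the expected number of receivers with counts at least $i-2a\ge y-3a$ is at least $2J$. By (F1), condition (R3) fails with probability at most $e^{-J/4}\le\delta^2$.

*Condition (R4) for $J<j\le K/4$.* Let $b=\lfloor h/4\rfloor$, so that $\psi(b)\ge cg^{-2}$. By (F3), $\xi_j\ge\lfloor\lambda\rfloor$. By (8), the expected number of rivals above $\xi_j+b$ is at most
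$$KF(\xi_j+1+b)\le j(1-cg^{-2}).$$
The expected number of receivers at or above $\xi_j-b$ is
$$kF(\xi_j-b)\ge j\,\frac kK\min\big(2,e^{\psi(b)}\big)\ge j(1+cg^{-2}).$$
Here we used (8) if $\xi_j-b\ge\lambda$, (F3) otherwise, and $k/K\ge1-Cg^{-3}$. By (F1), the total failure probability is at most $\sum_{j>J}2e^{-cj/g^4}\le\delta^2$.

*Condition (R4) for $K/4<j\le k$.* One passes from $T_j$ to $T^R_j$ by replacing at most $D$ donors with receivers. A donor's mean count is at most a receiver's. So, by the Cauchy–Schwarz inequality,
$$\mathbb E(T_j-T^R_j)\le\mathbb E\sqrt{2D\textstyle\sum_{v\ge1}(N_v-np_v)^2}\le\sqrt{2DK\lambda}\le Kh/32 .$$
Changing one observation changes $T_j$ and $T^R_j$ by at most one. By McDiarmid's inequality and (1), a one-sided deviation of $Kh/32$ has probability at most $e^{-cK/g^2}$. Since $Kh/16\le jh/4$, the total failure probability is at most $2Ke^{-cK/g^2}\le\delta^2$. This proves (5).

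**Step 3: Condition (R5) keeps enough of $E$.** Rank the rivals, breaking ties uniformly at random, and condition on the sorted counts. We claim that (R5) has conditional probability at least $\kappa=\exp(-g^{3/4})$.

A ranking that puts rival $K$ in position $i$ has probability proportional to $(r/t)^{N_{[i]}}$, which is nondecreasing in $i$. Rival $K$ is a donor, and swapping it with the next rival in the ranking cannot increase any $D_j$. So the fraction of rankings that meet the bounds in (R5) is also nondecreasing in $i$. By Chebyshev's sum inequality, it suffices to prove the claim for a uniform ranking.

If $K<2j_0$, then $D\le C\sqrt g$. The donors occupy the last $D$ ranks with probability at least $K^{-D}\ge\kappa$, and then $D_j=0$ for all $j\le k$.

If $K\ge2j_0$, the first $j_0$ ranks contain no donor with probability at least $(1-2D/K)^{j_0}\ge e^{-C\sqrt g}$. Given this event, $D_j/(j-j_0)$ for $j_0<j\le K$ is the running average of a sample drawn without replacement. It is a reverse martingale with mean at most $Cg^{-3}$. By Doob's inequality it stays below $g^{-2}$ with probability at least $1/2$. The claim follows.

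Membership in $E$ depends only on the sorted counts. Together with (5), this gives
$$\mathbb P(E\cap\{\text{regular}\})\ge\kappa\beta/2-Ce^{-cg}\beta-C\delta^2\ge\kappa\beta/4-C\delta^2. \tag{10}$$

**Step 4: Regular samples form few classes.** For regular $w$, the sequence
$$s_j=(w_{[j]}-y+3a)/h,\qquad j\le m,$$
satisfies the hypotheses of Lemma 6, by (R2) and (R3). So the regular vectors split into $e^{Cg}$ classes, within which $T_j$ varies by at most $jh/4$ for $j\le m$. We claim that any $w,x$ in one class satisfy
$$T^R_j(w)+jh/2\ge T_j(x)\qquad(1\le j\le k). \tag{11}$$

First let $j\le m$, and use the ranking of $w$ from (R5). If $D_j=0$, then $T^R_j(w)=T_j(w)$. Otherwise $j>j_0$. The $D_j$ donors in the first $j$ ranks have total count at most $D_jy+L(w)$. Each receiver that replaces one of them has count at least $y-3a$, by (R3). Hence
$$T_j(w)-T^R_j(w)\le L(w)+3aD_j\le C_1g^3h+4jh/\sqrt g\le jh/4 .$$
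This proves (11) for $j\le m$, which is the whole range when $K\le8J$.

Now let $K>8J$. For $J<j\le K/4$, condition (R4) gives $w^R_{[j]}+h/2\ge x_{[j]}$, so (11) extends by induction on $j$. For $j>K/4$, it follows directly from (R4).

**Step 5: Each class contains little of $E$.** Let $\mathcal C$ be the intersection of $E$ with one class, and suppose it is nonempty. Choose $x\in\mathcal C$ with the largest value of $x_0$.

Reassign the donors' wins independently. Each win goes to any given receiver with probability $h/\Lambda$, and otherwise to rival $k+1$. This is possible by (4). The resulting vector $N'$ is multinomial with probabilities
$$p'=(t;\ t',\dots,t',\ 1-t-kt'),$$
whose last entry lies in $[0,t')$.

Condition on $N=w\in\mathcal C$. By (R1), the $j$ strongest receivers gain a binomial number of wins with mean at least $0.9jh$. By (F1), they gain at least $jh/2$ wins, for all $j\le k$ at once, with probability at least
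$$1-\sum_{j\ge1}e^{-jh/12}\ge1/2 .$$
On this event, (11) gives $T_j(N')\ge T_j(x)$ for $j\le k$. For $j>k$,
$$T_j(N')=n-w_0\ge n-x_0\ge T_j(x).$$
Therefore
$$\mathbb P_{p'}\big(N\succeq x,\ N_0\ge\lambda-2g^2\sigma\big)\ge\mathbb P(\mathcal C)/2. \tag{12}$$

The distribution $p'$ need not lie in $\mathcal H$. To fix this, set $q_0=t'$ and multiply the rival probabilities of $p'$ by $1-\rho$, where $\rho=\gamma t/(1-t)\le\gamma$. Then $q\in\mathcal H$, and
$$\log\frac{d\mathbb P_q}{d\mathbb P_{p'}}=N_0\log(1+\gamma)+(n-N_0)\log(1-\rho).$$
This is increasing and linear in $N_0$, with slope at most $3\gamma$. Since $(n-\lambda)\rho=\lambda\gamma$, its value at $N_0=\lambda$ is at least $-2\lambda\gamma^2=-2/g^2$. Hence it is at least $-7g$ on the event in (12). Because $x\in E$,
$$\delta\ge\pi(x)\ge\mathbb P_q(N\succeq x)\ge e^{-7g}\,\mathbb P(\mathcal C)/2 .$$

Summing over the classes and using (10), we get $\kappa\beta/4\le e^{Cg}\delta+C\delta^2$. Thus $\beta\le e^{Cg}\delta$. ∎

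### 9.4 Proof of Corollary 2.1

Monotonicity and containment follow from Proposition 1. By Theorem 2, the error of $\mathcal I^*_\alpha$ is at most
$$\delta\exp\big(-C'g+C(g^4+C'g)^{1/4}\big).$$
For a large enough $C'$, this is at most $\delta$ for all $g\ge(\log2)^{1/4}$. ∎

### 9.5 Proof of Theorem 3

There are $k=\lfloor g/5\rfloor$ rivals. Put $\lambda=n/(k+1)$ and $\sigma=\sqrt\lambda$, and define $\phi$ as in Section 9.3. Consider count vectors with
$$2\lambda\ge x_1>\dots>x_k\ge\lambda\ge x_0\ge1,$$
and let
$$Q(x)=\sum_{v=0}^kx_v\log(x_v/\lambda)=\sum_{v=0}^k\phi(x_v).$$

First we bound $\pi(x)$. Put $\omega_v=\log(x_v/\lambda)$, so that $\omega_1\ge\dots\ge\omega_k\ge\omega_0$. If $N\succeq x$, summation by parts gives
$$\omega_0N_0+\sum_{j=1}^k\omega_jN_{[j]}\ge Q(x).$$
For every $q\in\mathcal H$ and every permutation $\tau$ of the rivals,
$$\mathbb E_q\exp\Big(\omega_0N_0+\sum_{j=1}^k\omega_jN_{\tau(j)}\Big)=\Big(1+\sum_{j=1}^k(q_{\tau(j)}-q_0)\frac{x_j-\lambda}\lambda\Big)^n\le1 .$$
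Markov's inequality and a union bound give $\pi(x)\le k!\,e^{-Q(x)}$.

Next, use $n!\ge\sqrt{2\pi n}(n/e)^n$ and $i!\le e\sqrt i\,(i/e)^i$. Under the uniform distribution, the $k!$ rearrangements of the rivals of $x$ have total probability at least $k!\,e^{-Q(x)}(4\sigma)^{-k}$. So whenever
$$\ell+\log k!\le Q(x)\le\ell+\log k!+1, \tag{13}$$
these rearrangements lie in $E$ and have total probability at least $(\delta/e)(4\sigma)^{-k}$.

It remains to count such vectors. For $2\le j\le k$, choose any integer
$$x_j\in\big[\lambda+12(k-j)\sigma,\ \lambda+12(k-j+1)\sigma\big).$$
For large $n$ there are at least $(11\sigma)^{k-1}$ choices. For each choice, let $x_1$ run from $\lceil\lambda+12(k-1)\sigma\rceil$ to $\lceil\lambda+2g^2\sigma\rceil$, with $x_0$ determined by the total.

At the start, $\lambda-x_0\le12k^2\sigma\le g^2\sigma/2$. Since $\phi(z)\le(z-\lambda)^2/\lambda$, we have $Q\le2(\lambda-x_0)^2/\lambda\le\ell/2$. At the end,
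$$Q\ge\phi(x_0)\ge(\lambda-x_0)^2/(2\lambda)\ge2\ell\ge\ell+\log k!+1 .$$
All counts stay within $3g^2\sigma$ of $\lambda$. For large $n$, each step therefore changes $Q$ by at most $7g^2/\sigma$, and at least $\sigma/(8g^2)$ values of $x_1$ satisfy (13).

Different sorted vectors have disjoint sets of rearrangements. Since $11/4>e$, for large $g$ we obtain
$$\mathbb P_p(E)\ge\frac{\delta\,(11/4)^{k-1}}{32e\,g^2}\ge\delta e^{g/6}. \qquad ∎$$

### 9.6 Proof of Proposition 4

(i) Suppose $x_0=0$. The event $N\succeq x$ requires $N_0=0$ and at most $k$ distinct winners. Let $q\in\mathcal H$.

If $q_0\ge1/(8k)$, then $\mathbb P_q(N_0=0)\le e^{-n/(8k)}\le\alpha$.

Otherwise, while at most $k$ winners have been seen, each draw repeats an earlier winner with conditional probability at most $1/8$. The event requires at least $n-k\ge n/2$ such repeats. Its probability is at most $2^n8^{-n/2}\le e^{-n/(8k)}\le\alpha$.

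(ii) Suppose the rule excludes $u$ when $(x_u,T^u_1)=(0,r)$. By monotonicity, it excludes $u$ whenever $N_u=0$ and $T^u_1(N)\ge r$. Take the uniform distribution on $n$ symbols that include $u$. The first event has probability tending to $1/e$. The expected number of rivals with at least $r$ wins tends to infinity, so the second event has probability tending to one by (F1). This contradicts $\delta$-validity for large $k$. ∎
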